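# Beyond Local Convergence: Global Analysis of the Hybrid Input–Output Algorithm for Fourier Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fienup's hybrid input–output (HIO) algorithm has been the standard method for recovering an object from one diffraction pattern since 1982, but its known guarantees are local. We prove a global convergence theorem that needs no mask and no reference wave. It covers almost every real or complex object on a known support, in dimension at least three, whose diffraction pattern vanishes somewhere. If the trivial ambiguities are fixed by a linear normalization read from the data, and the computational grid is fine enough, then HIO converges to the object from every initial point. Without the normalization the statement is false. The theorem also holds in dimension two when the pattern has enough zeros. For noisy magnitudes, the averaged iterate converges at rate $1/T$ up to an error linear in the noise. The proof treats HIO as a straight-through estimator and bounds its occupation time away from the object. The required drift comes from a rigidity theorem for the zeros of the pattern.

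**Keywords.** phase retrieval, hybrid input–output, Douglas–Rachford, straight-through estimator

**MSC codes.** 94A12, 90C26, 78A46, 14M25

## 1 Introduction

Coherent diffraction imaging records the modulus of the Fourier transform of an object and loses its phase. In dimension at least two, the modulus and the support determine a generic object up to trivial ambiguities [14]. In practice the object is computed by the HIO algorithm [11] or a close relative. For feedback parameter one, HIO is the Douglas–Rachford algorithm applied to a subspace and a nonconvex torus [4].

Whether HIO reaches a solution from an arbitrary start is a long-standing question. Chen and Fannjiang [7] proved local convergence for randomly masked data and observed global convergence numerically. Levin and Bendory [17] record convergence as an open problem even when the object constraint is a linear subspace. The difficulty is that HIO does not decrease the error at each step, and nothing is known to steer it into a neighborhood of the solution.

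Jeong, Xin and Yin [15] met a similar difficulty for the straight-through estimator (STE), which trains binary neural networks. That method accumulates gradients in a latent vector and outputs its sign. They control it through the time the output spends in a wrong state, using a restricted invertibility estimate as the source of drift. HIO has the same form, with the complex sign as its quantizer. In [15], however, the drift comes from independent Gaussian samples, and a single diffraction pattern offers no such randomness. We find a deterministic substitute in the *dark points* of the pattern, the frequencies where it vanishes.

### 1.1 Contributions

- We prove that normalized HIO converges from every initial point, for almost every object of dimension $d\ge3$ that has a dark point. For $d=2$ we need a number of dark points proportional to the number of pixels. We know of no earlier published global guarantee for HIO on unmasked, reference-free Fourier data.
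- We bound the error of the averaged iterate under arbitrary noise in the magnitudes.
- We prove the rigidity theorem behind both results. Any array on the same support whose transform vanishes at the dark points is a linear combination of the object and its twin image.

**Notations.** Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For finite $N$, let $H=\ell^2((\mathbb Z/N\mathbb Z)^d)$ and let $\mu_N$ be the uniform probability measure on the grid $\frac{2\pi}{N}\mathbb Z^d\subset\mathbb T^d$. For $N=\infty$, let $H=\ell^2(\mathbb Z^d)$ and let $\mu_\infty$ be normalized Lebesgue measure. Arrays are complex, and $\langle g,h\rangle=\operatorname{Re}\sum_s\overline{g_s}h_s$. We write $\hat g(\omega)=\sum_sg_se^{-is\cdot\omega}$, so that $\|g\|^2=\int|\hat g|^2d\mu_N$. We set $\operatorname{sign}(\xi)=\xi/|\xi|$. The value $\operatorname{sign}(0)$ is any unit complex number, chosen measurably.

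## 2 Background and Related Work

**HIO and nonconvex Douglas–Rachford.** Besides the local theorem in [7], global results are known for special geometries, such as a sphere and a line [5] or a finite set and a half-space [1]. Li and Pong [18] proved convergence of a damped variant to stationary points, which need not be solutions. Barnett, Epstein, Greengard and Magland [3] showed that loose supports make the unmasked problem ill-conditioned and can stall HIO. Our supports are tight.

**Straight-through estimator.** We take the plan of the proof from [15]: restricted invertibility, then an occupation-time bound, then ergodic and last-iterate convergence. Their argument treats each coordinate separately. Ours treats the accumulated error vector, and compares square-root growth with linear drift as in Novikoff's perceptron bound [19].

**Convex relaxation and zeros.** The cone in Theorem 4 is the one used to analyze PhaseMax for random measurements [2, 12]. Zeros of the pattern have been used heuristically to overcome stagnation [20], and weak intensities have been used for initialization [8]. Curtis and Oppenheim [10] recover real trigonometric polynomials from zero sets of codimension one. Our zero sets have codimension two.

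## 3 Problem Setup

The unknown object is $f\in\mathbb K^S$, where $\mathbb K$ is $\mathbb R$ or $\mathbb C$.

**Assumption 1 (Support).** The set $S\subset\mathbb Z^d$, $d\ge2$, is finite and known, and contains a translate of $\{0,\dots,7\}^d$.

Let $n=|S|$ and let $D$ be the $\ell_1$-diameter of $S$. For $N>D$ we regard $\mathbb C^S$ as a subspace of $H$. A *dark point* is a zero of $\hat f$ in $\mathbb T^d$. It need not lie on the grid.

**Assumption 2 (Dark points).** If $d\ge3$, there is at least one dark point. If $d=2$, there are at least $n$ dark points when $\mathbb K=\mathbb C$, and at least $2n$ when $\mathbb K=\mathbb R$.

The data are magnitudes $b\ge0$ in $L^2(\mu_N)$. Put
$$r=\|b\|_{L^2(\mu_N)},\qquad \varepsilon=\big\|\,b-|\hat f|\,\big\|_{L^2(\mu_N)} .$$
The intensity $|\hat f|^2$ is a trigonometric polynomial determined by the usual twofold oversampling. For exact data, a large $N$ therefore costs computation but no further measurements.

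Call $S$ *symmetric* if $S=\tau-S$ for some $\tau\in\mathbb Z^d$. In that case the *twin* $f^\dagger_s=\overline{f_{\tau-s}}$ is supported in $S$ and has transform $e^{-i\tau\cdot\omega}\overline{\hat f(\omega)}$. The *associates* of $f$ are the unimodular multiples of $f$ and, for symmetric $S$, those of $f^\dagger$. They all produce the same data. Let $W(f)$ be their complex span.

We single out one associate by prescribing the value of a linear map $\Lambda$ on $\mathbb C^S$. The following choices make sense for almost every $f$ satisfying Assumption 2.

- **$S$ is not symmetric.** Let $\Lambda h=\hat h(0)$ and prescribe the value $|\hat f(0)|\ne0$.
- **$S$ is symmetric.** Choose a dark point $\zeta$ and let $\Lambda h=\nabla\hat h(\zeta)$. Write $\ell=\nabla\hat f(\zeta)=\alpha+i\alpha'$. By Theorem 3(a) below, $\alpha$ and $\alpha'$ are linearly independent. The Hessian of $|\hat f|^2$ at $\zeta$ is $2(\alpha\alpha^\top+\alpha'\alpha'^\top)$. It determines $\ell$ up to conjugation and a unimodular factor, and we prescribe any of these candidates. Since $\Lambda f^\dagger=e^{-i\tau\cdot\zeta}\bar\ell$, each candidate belongs to an associate.

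In both cases $\Lambda$ is injective on $W(f)$, and the prescribed value is computed from $|\hat f|$ alone. From now on $f$ denotes the selected associate. In Theorem 1 the normalization is assumed exact even when $b$ is noisy.

### 3.1 HIO as a Straight-Through Method

Let $V=\{h\in\mathbb C^S:\Lambda h=0\}$, let $P$ be the orthogonal projection of $H$ onto $V$, and let $P^\perp=I-P$. The constraint sets are
$$A=f+V,\qquad B=\{w\in H:|\hat w|=b\}.$$
The set $A$ is known, and so is its point of least norm, $P^\perp f$. A nearest point of $B$ to $x$ is given by the phase quantizer
$$\widehat{\mathcal Q(x)}=b\cdot\operatorname{sign}(\hat x).$$
If $P_A$ is the projection onto $A$, the HIO map is $x\mapsto x+P_A((1+\beta)\mathcal Q(x)-x)-\beta\mathcal Q(x)$. Expanding $P_A$ gives the following form.

> **Algorithm 1 (Normalized HIO).**
> **Input:** $\beta\in(0,2]$ and any $x^0\in H$.
> **For** $t=0,1,2,\dots$
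> $$w^t=\mathcal Q(x^t),\qquad x^{t+1}=Pw^t+P^\perp x^t-\beta P^\perp(w^t-f).\tag{1}$$

The vector $P^\perp(w-f)$ is the gradient of $\frac12\operatorname{dist}(w,A)^2$. On $V^\perp$, the latent variable $x^t$ therefore accumulates gradients evaluated at its own quantization. This is the STE update of [15].

## 4 Main Results

Theorems 1 and 2 hold under Assumption 1, for every $f\in\mathbb K^S$ that satisfies Assumption 2 and lies outside a Lebesgue-null set depending only on $S$ and $\mathbb K$. Both involve the *margin*
$$\gamma=\min_{h\in V,\ \|h\|=1}\ \frac1{\|f\|}\int\Big(\operatorname{Re}\big(\overline{\hat f}\,\hat h\big)\Big)_+d\mu_\infty\ \le 1 .$$

### 4.1 Ergodic Convergence

Let $\overline w^T=\frac1T\sum_{t<T}w^t$.

**Theorem 1.** *The margin $\gamma$ is positive. If $2\pi nD/\gamma\le N\le\infty$, then for every $x^0$, every $\beta\in(0,2]$ and every $T\ge1$,*
$$\|\overline w^T-f\|\le\frac{13\,\varepsilon}{\gamma}+\frac{72\,(r+\|x^0\|)}{\beta\gamma^2\,T}.$$

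### 4.2 Non-Ergodic Convergence

**Theorem 2.** *If $2\pi nD/\gamma\le N\le\infty$ and $\varepsilon=0$, then for every $x^0$ and every $\beta\in(0,2]$,*
$$\sum_{t=0}^\infty\|w^t-f\|^2\le C_0:=\frac{144\,\|f\|\,(\|f\|+\|x^0\|)}{\beta\gamma^2}.$$
*In particular $w^t\to f$, and at most $C_0/\eta^2$ iterates lie at distance $\eta$ or more from $f$.*

These bounds do not depend on $N$. For an asymmetric support, the normalization can instead be imposed at a single frequency, leaving Fienup's update unchanged.

**Corollary 1.** *Let $f$ be as above, let $S$ be asymmetric, and let $2\pi nD/\gamma\le N<\infty$. Define $w^t$ by $\hat w^t=b\cdot\operatorname{sign}(\hat x^t)$, except that $\hat w^t(0)=b(0)$. Set*
$$x^{t+1}_s=\begin{cases}w^t_s,&s\in S,\\ x^t_s-\beta w^t_s,&s\notin S.\end{cases}\tag{2}$$
*Then the bounds of Theorems 1 and 2 hold with $\gamma\sqrt{n/N^d}$ in place of $\gamma$.*

For a nonnegative object, this rule only uses the known sign of $\hat f(0)$.

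Some normalization is necessary. Run (2) with the unmodified quantizer and exact data. Take any $w\in B$ that vanishes on $S$, for example a distant translate of $f$. Starting from $x^0=\frac\beta2w$ gives $x^t=(-1)^tx^0$ and $w^t=(-1)^tw$. So for every nonzero object and all large $N$, unnormalized HIO has an orbit whose outputs never approach the support constraint.

## 5 Proof Ideas

We first show that the dark points force a restricted invertibility estimate on a cone containing all accumulated errors. We then turn this estimate into an occupation-time bound. Only the proof of Theorem 3 is deferred, to Appendix A.

### 5.1 Restricted Invertibility from Dark Points

**Theorem 3 (Rigidity).** *Under Assumption 1, the following hold for almost every $f\in\mathbb K^S$.*

*(a) At every dark point, the real differential of $\hat f:\mathbb T^d\to\mathbb C$ is onto.*

*(b) If Assumption 2 holds, $h\in\mathbb C^S$, and $\hat h$ vanishes at every dark point, then $h\in W(f)$.*

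Both properties pass from $f$ to its associates. Part (a) says that the phase of $\hat f$ takes every value near a dark point. This is what makes the margin positive.

**Theorem 4.** *Suppose that $f$ satisfies Assumption 2 and the conclusions of Theorem 3, and that $\Lambda$ is injective on $W(f)$. Then $\gamma>0$. If $2\pi nD/\gamma\le N\le\infty$, every element $g$ of the convex cone*
$$\mathcal C=\{g\in H:\ \operatorname{Re}(\overline{\hat f}\hat g)\le0\ \ \mu_N\text{-a.e.}\}$$
*satisfies $\|g\|\le(3/\gamma)\|P^\perp g\|$.*

*Proof.* Put $F_N(h)=\int(\operatorname{Re}(\overline{\hat f}\hat h))_+\,d\mu_N$. By Cauchy–Schwarz, $F_N$ is $\|f\|$-Lipschitz on $H$.

**Step 1: Positivity.** Let $h\in V\setminus\{0\}$. Then $h\notin W(f)$, so $\hat h(\zeta)\ne0$ at some dark point $\zeta$. By Theorem 3(a), there is $u\in\mathbb R^d$ with $\hat f(\zeta+tu)=t\,\hat h(\zeta)+O(t^2)$. Hence
$$\operatorname{Re}(\overline{\hat f}\hat h)(\zeta+tu)=t|\hat h(\zeta)|^2+O(t^2),$$
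which is positive for small $t>0$. By continuity $F_\infty(h)>0$. The unit sphere of $V$ is compact, so $\gamma>0$.

**Step 2: Sampling.** Let $h\in V$ have norm one. The function
$$\overline{\hat f}\hat h=\sum_{s,s'\in S}\overline{f_s}h_{s'}e^{i(s-s')\cdot\omega}$$
is Lipschitz for the $\ell_\infty$ metric, with constant $D\|f\|_1\|h\|_1\le nD\|f\|$. Each grid cell has $\ell_\infty$-radius $\pi/N$. Therefore
$$F_N(h)\ge F_\infty(h)-\pi nD\|f\|/N\ge\gamma\|f\|/2 .$$

**Step 3: The cone.** If $g\in\mathcal C$, then $F_N(g)=0$. Thus
$$\tfrac\gamma2\|f\|\,\|Pg\|\le F_N(Pg)-F_N(g)\le\|f\|\,\|P^\perp g\| .$$
It follows that $\|g\|\le(1+2/\gamma)\|P^\perp g\|\le(3/\gamma)\|P^\perp g\|$. ∎

### 5.2 Convergence Analysis

**Occupation time analysis.** The latent variable records the sum of all past errors. On one hand, the quantizer allows it to grow only like the square root of the total squared error. On the other hand, the errors lie in $\mathcal C$ and cannot cancel, so it must grow linearly in that total. The total is therefore bounded.

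**Lemma 1.** *Let $P$ be an orthogonal projection of $H$. Let $B\subset H$ consist of vectors of norm $r$, and let $\mathcal Q$ be a nearest-point map onto $B$. Let $f_b\in B$ satisfy $\|f_b-f\|\le\varepsilon$. Suppose that $\kappa\ge1$ and that $\|g\|\le\kappa\|P^\perp g\|$ for every finite sum $g$ of elements of $B-f_b$. For the iteration (1), put*
$$g_T=\sum_{t<T}(w^t-f_b),\qquad E_T=\sum_{t<T}\|w^t-f_b\|^2 .$$
*Then*
$$\|g_T\|\le\frac{8\kappa^2(r+\|x^0\|)}\beta+4\kappa\varepsilon T,\qquad E_T\le2r\|g_T\| .$$

*Proof.* Write
$$e^t=w^t-f_b,\quad u^t=P(x^t-f_b),\quad v^t=P^\perp(x^t-f_b),\quad R=\|x^0-f_b\|.$$
With $\xi=P^\perp(f_b-f)$, so that $\|\xi\|\le\varepsilon$, the iteration becomes
$$u^{t+1}=Pe^t,\qquad v^{t+1}=v^t-\underbrace{\beta P^\perp e^t}_{\text{drift}}-\underbrace{\beta\xi}_{\text{perturbation}}.\tag{3}$$

**Step 1: Growth of the latent variable.** Since $\|x^t-w^t\|\le\|x^t-f_b\|$,
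$$\|e^t\|^2\le2\langle x^t-f_b,e^t\rangle\le\|u^t\|^2+\|Pe^t\|^2+2\langle v^t,P^\perp e^t\rangle .$$
Thus $2\langle v^t,P^\perp e^t\rangle\ge\|P^\perp e^t\|^2-\|u^t\|^2$. Using $\beta^2-\beta\le\beta$, we obtain
$$\|v^t-\beta P^\perp e^t\|^2\le\|v^t\|^2+\beta c_t,\qquad c_t:=\|u^t\|^2+\|P^\perp e^t\|^2 .$$
Hence $\|v^{t+1}\|\le(\|v^t\|^2+\beta c_t)^{1/2}+\beta\varepsilon$. By (3), $\sum_{t<T}c_t\le\|u^0\|^2+E_T$. For nonnegative numbers, $\sqrt{(a+a')^2+c}\le\sqrt{a^2+c}+a'$. Induction now gives
$$\|v^T\|\le\big(\|v^0\|^2+\beta\|u^0\|^2+\beta E_T\big)^{1/2}+\beta\varepsilon T\le\sqrt2R+\sqrt{\beta E_T}+\beta\varepsilon T .$$

**Step 2: Accumulated drift.** Summing (3) yields $\beta P^\perp g_T=v^0-v^T-\beta T\xi$. By the hypothesis on $\kappa$,
$$\|g_T\|\le\kappa\Big(\frac{3R}\beta+\sqrt{E_T/\beta}+2\varepsilon T\Big).\tag{4}$$

**Step 3: Comparing the two.** The identity $\|f_b+e^t\|=\|f_b\|$ gives $\|e^t\|^2=-2\langle f_b,e^t\rangle$. Hence $E_T=-2\langle f_b,g_T\rangle\le2r\|g_T\|$, and so
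$$\kappa\sqrt{E_T/\beta}\le\tfrac12\|g_T\|+\kappa^2r/\beta .$$
Substituting into (4) gives $\|g_T\|\le(6\kappa R+2\kappa^2r)/\beta+4\kappa\varepsilon T$. The claim follows from $R\le r+\|x^0\|$ and $\kappa\ge1$. ∎

#### 5.2.1 Ergodic Convergence Analysis

*Proof of Theorem 1.* Theorems 3 and 4 give $\gamma>0$. Define $f_b\in B$ by $\hat f_b=b\cdot\operatorname{sign}(\hat f)$, so that $\|f_b-f\|=\varepsilon$. For every $w\in B$,
$$\operatorname{Re}\big(\overline{\hat f}(\hat w-\hat f_b)\big)=\operatorname{Re}(\overline{\hat f}\hat w)-|\hat f|\,b\le0 .$$
All finite sums of elements of $B-f_b$ therefore lie in $\mathcal C$, and Lemma 1 applies with $\kappa=3/\gamma$. Finally, $\|\overline w^T-f\|\le\|g_T\|/T+\varepsilon$ and $\gamma\le1$. ∎

#### 5.2.2 Last-Iterate Convergence Analysis

*Proof of Theorem 2.* Here $f_b=f$ and $r=\|f\|$. Lemma 1 gives $E_T\le C_0$ for every $T$. ∎

*Proof of Corollary 1.* Let $P_S$ be the projection onto $\mathbb C^S$. Iteration (2) is (1) with $P_S$ in place of $P$ and with $B'=\{w\in B:\hat w(0)=b(0)\}$ in place of $B$. Since $\hat f(0)>0$, we have $f_b\in B'$.

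A finite sum $g$ of elements of $B'-f_b$ lies in $\mathcal C$ and satisfies $\sum_{s\in S}g_s=-\sum_{s\notin S}g_s$. By Cauchy–Schwarz,
$$\|P^\perp g\|^2=\|P_S^\perp g\|^2+\frac1n\Big|\sum_{s\in S}g_s\Big|^2\le\frac{N^d}n\|P_S^\perp g\|^2 .$$
By Theorem 4, Lemma 1 applies with $\kappa=(3/\gamma)\sqrt{N^d/n}$. ∎

## 6 Gaussian Objects

In dimension three and higher, Assumption 2 holds for a typical large object. The proof is in Appendix B.

**Proposition 1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a nonempty bounded open set with null boundary. Let $f$ have independent standard real or complex Gaussian entries on $S=L\Omega\cap\mathbb Z^d$. Then $f$ has a dark point with probability tending to one as $L\to\infty$.*

In dimension two the assumption depends on the shape of $S$. For complex Gaussian entries, the Kac–Rice formula gives $2\pi\sqrt{\det\Sigma}$ dark points on average, where $\Sigma$ is the covariance of the uniform distribution on $S$ (compare [6]). For a large annulus whose radii have a fixed ratio above $1/\sqrt3$, this exceeds $n$. Assumption 2 then holds on a set of positive measure. For a disc the average is about $n/2$, which is below our threshold.

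## 7 Concluding Remarks

Once its trivial ambiguities are fixed, HIO recovers almost every three-dimensional object with a dark point, from any start and from one unmasked pattern.

The result has three limitations. First, we prove $\gamma>0$ but give no lower bound in terms of $n$. We therefore claim neither polynomial running time nor convergence on the minimal grid. Second, the theorem does not cover two-dimensional patterns with few dark points, or loose supports. Third, the periodic orbit in Section 4 leaves open whether unnormalized HIO converges from almost every start.

# Supplementary Materials

## A Proof of the Rigidity Theorem

The word *general* means outside a proper complex algebraic subset. We use two published results.

**(B)** *Bertini–Kleiman* [16]. Suppose a finite-dimensional space of sections generates a vector bundle at every point of a smooth complex variety. Then its general member is transverse to the zero section. In particular, that member has no zeros if the rank exceeds the dimension of the variety.

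**(V)** *Batyrev–Borisov vanishing* [9, Theorem 9.2.7]. Let $\mathcal L$ be a basepoint-free line bundle on a complete toric variety, and suppose its polytope has dimension $k$. Then $H^j(\mathcal L^{-1})=0$ for all $j\ne k$.

### A.1 Complexification and Transversality

Associate with $f$ the Laurent polynomials
$$p(z)=\sum_{s\in S}f_sz^s,\qquad q(z)=\sum_{s\in S}\overline{f_s}z^{-s}$$
on $X=(\mathbb C^*)^d$. At $z=e^{-i\omega}$ they equal $\hat f(\omega)$ and $\overline{\hat f(\omega)}$. Define a complex vector space $\mathcal P$ and a finite set $\Phi\subset X$ as follows.

- For $\mathbb K=\mathbb C$, let $\mathcal P$ consist of all pairs $(p,q)$ with exponents in $S$ and $-S$ respectively, and let $\Phi=\emptyset$.
- For $\mathbb K=\mathbb R$, require in addition that $q(z)=p(1/z)$, and let $\Phi=\{\pm1\}^d$.

The map $f\mapsto(p,q)$ sends a real basis of $\mathbb K^S$ to a complex basis of $\mathcal P$. So a property of the general pair in $\mathcal P$ holds for almost every $f$. We may assume that all $n$ coefficients of $p$, and all $n$ coefficients of $q$, are nonzero.

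Let $\Delta=\operatorname{conv}S$, a polytope of dimension $d$. Choose a smooth projective toric variety $Y\supset X$ whose fan refines the normal fans of $\Delta$ and $-\Delta$. These polytopes define basepoint-free line bundles $\mathcal L$ and $\mathcal M$ on $Y$. Their sections are the Laurent polynomials with exponents in $\Delta$ and $-\Delta$ [9, Chapters 4 and 6].

We claim that $\mathcal P$ generates $\mathcal L\oplus\mathcal M$ on $Y\setminus\Phi$. For $\mathbb K=\mathbb C$ this holds because $S$ contains the vertices of $\Delta$. For $\mathbb K=\mathbb R$ there are two cases.

- Let $z\in X\setminus\Phi$. Choose $j$ with $z_j^2\ne1$, and two points of $S$ that differ by the $j$th unit vector. The two corresponding vectors $(z^s,z^{-s})$ are independent.
- Consider a point of $Y\setminus X$. Take $u\ne0$ in the relative interior of the cone of its orbit. A monomial section is nonzero at the point exactly when its exponent minimizes $u$ on the relevant polytope. A vertex $s$ minimizing $u$ on $\Delta$ does not maximize it. So $(z^s,z^{-s})$ has nonzero first component and zero second component. A maximizing vertex gives the reverse.

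A general pair does not vanish at any point of $\Phi$. By (B), its zero scheme $Z\subset Y$ is cut out transversally, and so is smooth of codimension two. At a dark point, transversality says that $d\hat f$ and $d\overline{\hat f}$ are independent over $\mathbb C$. This proves Theorem 3(a).

### A.2 Polynomials Vanishing on the Complex Zero Set

Identify $h\in\mathbb C^S$ with the section $\sum_sh_sz^s$ of $\mathcal L$.

**Lemma 2.** *For almost every $f$, if $h\in\mathbb C^S$ vanishes on $Z$, then $h\in W(f)$.*

*Proof.* By transversality, the ideal sheaf $\mathcal I$ of $Z$ has the Koszul resolution
$$0\to\mathcal L^{-1}\mathcal M^{-1}\to\mathcal L^{-1}\oplus\mathcal M^{-1}\to\mathcal I\to0.\tag{5}$$
Tensor with $\mathcal L$. By (V), $H^1(\mathcal M^{-1})=0$, since $d\ge2$. Hence
$$H^0(\mathcal O_Y)\oplus H^0(\mathcal L\mathcal M^{-1})\to H^0(\mathcal I\otimes\mathcal L)$$
is onto. As $Z$ is reduced, $h$ lies in the target. Thus $h=ap+gq$ for some $a\in\mathbb C$ and some Laurent polynomial $g$.

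Suppose $g\ne0$. The product $gq$ has exponents in $S$, so the Newton polytope of $g$ satisfies $\operatorname{Newt}(g)+(-\Delta)\subset\Delta$. The polytopes $\Delta$ and $-\Delta$ have the same width in every direction. Therefore $g=cz^\tau$ is a monomial. Since $q$ has full support, $\tau-S\subset S$, and so $S=\tau-S$. Finally, $z^\tau q$ is the polynomial of $f^\dagger$. ∎

To prove Theorem 3(b), it remains to show that vanishing at the dark points forces vanishing on all of $Z$.

### A.3 Dimension at Least Three

By (V), $H^1(\mathcal L^{-1}\oplus\mathcal M^{-1})=0$. Since $d\ge3$, also $H^2(\mathcal L^{-1}\mathcal M^{-1})=0$. Sequence (5) then gives $H^1(\mathcal I)=0$. Hence $\mathbb C=H^0(\mathcal O_Y)\to H^0(\mathcal O_Z)$ is onto, and the manifold $Z$ is connected.

Near a dark point, write $z=e^{-i\omega}$ with $\omega\in\mathbb C^d$. The functions $(p+q)/2$ and $(p-q)/2i$ are holomorphic, are real for real $\omega$, and have independent differentials. Together with $d-2$ of the coordinates $\omega_j$, they form a holomorphic chart that identifies real $\omega$ with real points.

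In this chart, $Z$ is an open piece of $\mathbb C^{d-2}$, and the dark points are its intersection with $\mathbb R^{d-2}$. A holomorphic function vanishing at the dark points therefore vanishes on a nonempty open subset of $Z$. By connectedness, $h$ vanishes on $Z$. With Lemma 2, this proves Theorem 3(b) for $d\ge3$.

### A.4 Dimension Two

Now $Z$ is finite, and we use the monodromy method of Harris [13]. A *class* is a single point of $X$ if $\mathbb K=\mathbb C$, and a pair $\{z,1/z\}\subset X\setminus\Phi$ if $\mathbb K=\mathbb R$. For almost every $f$, Assumption 2 supplies at least $n$ classes of dark points.

Let $\mathcal U\subset\mathcal P$ be the Zariski-open set of pairs whose zeros are all simple and lie in $X\setminus\Phi$. It is nonempty by (B), applied also to the boundary orbits, which have dimension at most one. The classes of zeros form a finite covering of $\mathcal U$.

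We need an interpolation fact. Take distinct points of $\mathbb C^2$ and multiplicities $m_i\ge1$ with $\sum m_i\le6$. Then a polynomial of degree at most five can have arbitrary Taylor coefficients of order less than $m_i$ at the $i$th point, for all $i$ at once. To see this, fix $i$ and choose affine functions $\lambda_j$ vanishing at the $j$th point but not at the $i$th. Multiply $\prod_{j\ne i}\lambda_j^{m_j}$ by a suitable polynomial of degree less than $m_i$, and sum over $i$.

By Assumption 1, after multiplication by a fixed monomial these polynomials have exponents in $S\cap\operatorname{int}\Delta$. They then vanish on $Y\setminus X$. In the real case, prescribing $q$ at $z$ means prescribing $p$ at $1/z$. The multiplicities listed below refer to the real case. In the complex case, $p$ and $q$ are interpolated separately.

**Step 1: The monodromy is doubly transitive.** Consider the triples $(\sigma,z,z')$, where $z,z'\in X\setminus\Phi$ lie in different classes and $\sigma\in\mathcal P$ vanishes at both. Interpolation with multiplicities $(1,1,1,1)$ shows that these triples form a vector bundle over an irreducible base. Its part over $\mathcal U$ is therefore connected, which gives double transitivity on classes.

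**Step 2: The monodromy contains a transposition.** Fix $z_0\in X\setminus\Phi$ and use coordinates $t=z-z_0$. Let
$$\mathcal P_0=\{\sigma\in\mathcal P:\ \sigma(z_0)=0,\ \partial_{t_1}\sigma(z_0)=0\}.$$
Interpolation gives the following properties of $\mathcal P_0$.

- It generates $\mathcal L\oplus\mathcal M$ on $X\setminus\Phi$ away from the class of $z_0$, by multiplicities $(2,2,1,1)$.
- It generates $\mathcal L\oplus\mathcal M$ on $Y\setminus X$. Indeed, the first-order Taylor coefficients of any member of $\mathcal P$ at that class, and its values there, can be cancelled without changing its boundary values.
- For each point of $\Phi$, it has a member that is nonzero there, by multiplicities $(2,2,1)$.
- It has a member equal to $(t_2,t_1^2)+O(|t|^3)$, by multiplicities $(3,3)$.

By (B) and upper semicontinuity of multiplicity, a general $\sigma_0\in\mathcal P_0$ has multiplicity exactly two at the class of $z_0$. All its other zeros are simple and lie in $X\setminus\Phi$.

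For $\sigma$ in a small ball around $\sigma_0$, those other zeros continue as single-valued functions. The zeros near $z_0$ form a two-sheeted branched cover of the ball. By compactness of $Y$, no further classes of zeros appear.

The total space of the branched cover is smooth, because $\mathcal P$ generates the bundle at $z_0$. It is connected, because its fiber over $\sigma_0$ is one point. It stays connected when the proper analytic subset lying over the complement of $\mathcal U$ is removed. So some loop in $\mathcal U$ exchanges these two classes and fixes all the others.

**Step 3: Uniform position.** A doubly transitive group containing a transposition is the full symmetric group. Hence, for each $k$ up to the total number of classes, the covering of $\mathcal U$ by ordered $k$-tuples of distinct classes is connected. Being smooth, it is irreducible.

On this covering, the dimension of
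$$\{h\in\mathbb C^S:\ h\text{ vanishes on the }k\text{ classes}\}$$
takes a constant value $\delta_k$ outside a proper closed subset. The image of that subset in $\mathcal U$ has smaller dimension than $\mathcal U$. So for a general pair, *every* choice of $k$ classes gives dimension $\delta_k$.

We have $\delta_0=n$ and $\delta_k\ge1$, since $p$ vanishes on $Z$. There are at least $n$ classes, so $\delta_{k+1}=\delta_k$ for some $k\le n-1$. For this $k$, any $h$ vanishing on $k$ classes vanishes on each further class, and thus on $Z$. The dark points supply at least $k$ classes. With Lemma 2, this completes the proof of Theorem 3. ∎

## B Proof of Proposition 1

Let $\theta=(\pi/2,0,\dots,0)$ and $\varphi_L(u)=n^{-1/2}\hat f(\theta+u/L)$. By convergence of Riemann sums,
$$\mathbb E\,\varphi_L(u)\overline{\varphi_L(u')}\to\frac1{|\Omega|}\int_\Omega e^{-iv\cdot(u-u')}\,dv .$$
For complex entries, $\mathbb E\,\varphi_L(u)\varphi_L(u')=0$. For real entries it equals $n^{-1}\sum_s(-1)^{s_1}e^{-is\cdot(u+u')/L}$, which tends to zero.

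Each derivative of $\varphi_L$ has second moments bounded uniformly in $u$ and $L$. Sobolev embedding therefore gives tightness in $C^1_{\rm loc}(\mathbb R^d)$. So $\varphi_L$ converges in law to a stationary circular Gaussian field $\varphi$. Its covariance tends to zero at infinity, so $\varphi$ is ergodic.

Let $\mathcal E$ be the set of $C^1$ functions having a zero at which the real differential is onto. This set is open and invariant under translations. The support of the law of $\varphi$ contains every function $\int_\Omega\psi(v)e^{-iv\cdot u}\,dv$ with $\psi\in L^2(\Omega)$. These functions have arbitrary value and gradient at the origin, so $\Pr(\varphi\in\mathcal E)>0$. By ergodicity this probability is one. The portmanteau theorem gives $\Pr(\varphi_L\in\mathcal E)\to1$. ∎
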